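\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Dynamic Regret for Non-Stationary Linear Bandits\\ via Randomized Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In advertising, pricing and treatment assignment, the available actions and
their expected rewards both change over time. For linear bandits with compact,
adaptively chosen decision sets and a known path-length budget $P_T$,
\citet{hu2026} proved that dynamic regret
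$\widetilde O(d\sqrt T+d^{5/6}T^{2/3}P_T^{1/3})$ is attainable. They restart a
bandit master over a family of importance-weighted regression learners. We give
a short, self-contained proof of this guarantee, using a policy that has no
blocks, no master and no importance weights. The main step rounds the whole
parameter path to a lattice with a single random shift. The same step lowers
$d^{5/6}$ to $d^{2/3}$, the dimension dependence of the known lower bound.
\end{abstract}

\section{Introduction}

An advertising platform chooses among ads whose eligibility depends on what it
has already shown, and it serves users whose tastes drift. Non-stationary linear
bandits model both effects. In round $t\in[T]$ a decision set
$\mathcal A_t\subseteq\mathbb R^d$ is revealed, and the chosen action $a_t$
earns a reward of mean $\ip{a_t}{\theta_t}$. The unknown parameter $\theta_t$
travels a total distance of at most $P_T$. The dynamic regret $\Reg_T$ is the
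expected shortfall relative to playing the best feasible action in every round.

\citet{cheung2022} proved a lower bound of order $d^{2/3}T^{2/3}P_T^{1/3}$.
For general decision sets, the guarantees of restarted and weighted UCB methods
scale as $T^{3/4}P_T^{1/4}$ \citep{zhao2021,wang2026weighted}.
\citet[Theorem~1]{hu2026} reached the optimal exponents of $T$ and $P_T$. For
known $P_T$, an oblivious parameter path, and compact, adaptive
non-anticipating decision sets whose actions have norm at most $L$, they give a
policy with
\begin{equation}\label{eq:hu}
  \Reg_T\le\widetilde O\bigl(d\sqrt T+L^{1/3}d^{5/6}T^{2/3}P_T^{1/3}\bigr).
\end{equation}
They cut time into blocks of equal length and regard the drift inside a block as
misspecification. Its level is unknown even when $P_T$ is known, so each block
runs a CORRAL master \citep{agarwal2017} over a grid of guesses. The proof
redoes the importance-weighted analysis of \citet{foster2020adapting}
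conditionally on each block. It also imports four results: a hedged Tsallis-INF
bound, a reduction from weighted to unweighted regression, a log-determinant
inequality, and the regret bound of online Newton step.

\medskip
\noindent\textbf{Our contributions.}
We prove the guarantee \eqref{eq:hu} from first principles, under the same
assumptions and with the same information given to the learner.

The idea is to approximate the entire path at one accuracy $\varepsilon$, fixed
in advance. Take $L=1$. A standard sampling rule converts a cumulative squared
prediction error $B$ into regret $O(\sqrt{dTB})$. We predict by exponential
weights over paths in the lattice $\varepsilon\mathbb Z^d$, with a prior that
charges a logarithmic cost for each unit step. To exhibit a good lattice path,
draw one vector $U$ uniformly from $[0,1)^d$ and replace every $\theta_t$ by
$\varepsilon\lfloor\theta_t/\varepsilon+U\rfloor$. On average, this adds at most
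$\varepsilon^2/4$ to each squared error and uses at most
$\sqrt d\,P_T/\varepsilon$ unit steps. Hence
$B=\widetilde O(d+T\varepsilon^2+\sqrt d\,P_T/\varepsilon)$, and it only remains
to choose $\varepsilon$.

We use one algorithm with two families of experts.
\begin{itemize}
\item \textbf{Lattice paths.} Theorem~\ref{thm:main} gives
\[
  \Reg_T\le10\sqrt\Lambda\,\bigl(d\sqrt T+L^{1/3}d^{2/3}T^{2/3}P_T^{1/3}\bigr),
\]
where $\Lambda$ is a single logarithm. This implies \eqref{eq:hu}. It also
removes the $d^{1/6}$ gap to the lower bound and shows that a CORRAL layer is
unnecessary. Both points were left open by \citet{hu2026}.
\item \textbf{Restart schedules.} The lattice family is exponentially large.
For readers concerned with computation, Theorem~\ref{thm:efficient} obtains
\eqref{eq:hu} with at most $T$ online Newton updates per round.
Theorem~\ref{thm:main} does not depend on it.
\end{itemize}
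The simplification comes from changing the policy, and we make no new claim
about the restarted CORRAL algorithm itself. We also do not revisit the separate
result of \citet{hu2026} on SupLinUCB with $K$ arms.

\medskip
\noindent\textbf{Related work and positioning.}
The reduction from bandits to online regression is due to \citet{abe1999} and
\citet{foster2020beyond}. Our sampling rule and Lemma~\ref{lem:sampling} are an
uncentered version of SquareCB.Lin and of Lemma~2 in \citet{foster2020adapting}.
The weighted-average bound inside Lemma~\ref{lem:reduction} is that of
\citet{kivinen1999}, and priors on sequences of experts go back to
\citet{herbster1998} and \citet{vovk1999}. We prove each of these facts where
it is used.

With full information, the rate $T^{1/3}P_T^{2/3}$ for exp-concave losses was
established by \citet{baby2021}, and \citet{zhang2025} derived it from fixed
share. The two works closest to our Lemma~\ref{lem:rounding} belong to this
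line. \citet{wang2026switching} replace the comparator by an unbiased random
sequence that seldom switches, and obtain the dimension factor $d^{2/3}$ for
that problem. \citet{li2026} obtain the optimal factor $d^{1/3}$, with the same
three-term tradeoff as above, through a potential analysis of Gaussian learners
with floored covariances and restarts. Our regression rate is therefore not new.
For bounded actions and parameters, their learner combined with
Lemma~\ref{lem:sampling} would also give the bandit exponent $2/3$.
Our contribution is to observe that the bandit problem needs no adaptation to
misspecification, and to reach the sharp regression rate in a few lines by
charging for moves one coordinate at a time. Randomly shifted grids are a
classical device, used in online learning by \citet{kalai2005}.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} contains the
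whole proof of the main theorem. Section~\ref{sec:efficient} gives the efficient
variant, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setting}\label{sec:problem}

The parameters $\theta_1,\dots,\theta_T\in\mathbb R^d$ are fixed in advance and
hidden from the learner. In round $t$ the environment reveals a nonempty compact
set $\mathcal A_t\subseteq\mathbb R^d$, which may depend on all earlier rounds.
The learner picks a distribution $p_t$ on $\mathcal A_t$, draws $a_t\sim p_t$,
and observes the reward $r_t=r_t(a_t)$.

\medskip
\noindent\emph{Histories.}
Let $\mathcal G_t$ be the $\sigma$-field generated by the earlier rounds,
$\mathcal A_t$ and $p_t$. Given $\mathcal G_t$, the action $a_t$ has law $p_t$.
As usual, maximizers are taken to be selected measurably.

\begin{assumption}[Bounded linear rewards]\label{ass:rewards}
For all $t$ and $a\in\mathcal A_t$, we have $\|a\|_2\le L$ and
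$\|\theta_t\|_2\le S$, and the reward $r_t(a)$ and its mean $\ip{a}{\theta_t}$
lie in $[0,1]$. Moreover, $\E[r_t\mid\mathcal G_t,a_t]=\ip{a_t}{\theta_t}$.
\end{assumption}

\begin{assumption}[Path length]\label{ass:path}
The parameters satisfy $\sum_{t=1}^{T-1}\|\theta_{t+1}-\theta_t\|_2\le P_T$.
\end{assumption}

The learner knows $d$, $T$, $P_T$ and the bounds $L,S>0$. These are the
hypotheses of \citet[Theorem~1]{hu2026}, whose sub-Gaussian noise condition is
automatic for bounded rewards.

\medskip
\noindent\emph{Dynamic regret.}
Let $a_t^\star$ maximize $\ip{a}{\theta_t}$ over $\mathcal A_t$. Then
\[
  \Reg_T:=\E\sum_{t=1}^T\ip{a_t^\star-a_t}{\theta_t}\le T .
\]

\noindent\emph{Normalization and notation.}
Dividing the actions by $L$ and multiplying the parameters by $L$ preserves the
rewards and turns $(L,S,P_T)$ into $(1,LS,LP_T)$. We therefore take $L=1$ in all
constructions and proofs, and restore $L$ in the theorem statements. Write
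$\|x\|_M^2:=x^\top Mx$ and
\[
  \Lambda:=\log\bigl(3+2T(d+LS)\bigr)\ge1,
  \qquad
  \ell_t(v):=(\ip{a_t}{v}-r_t)^2 .
\]
Forecasts in round $t$ will be taken from the closed convex set
\[
  \mathcal C_t:=\{v\in\mathbb R^d:\ -1\le\ip{a}{v}\le2
  \text{ for all }a\in\mathcal A_t\}.
\]
It contains $0$ and every vector within distance $1$ of $\theta_t$. Each
$v\in\mathcal C_t$ satisfies $|\ip{a_t}{v}-r_t|\le2$. If $v\in\mathcal C_t$ is
$\mathcal G_t$-measurable, then expanding the square gives
\begin{equation}\label{eq:excess}
  \E[\ell_t(v)-\ell_t(\theta_t)\mid\mathcal G_t]
  =\E_{a\sim p_t}\ip{a}{v-\theta_t}^2 ,
\end{equation}
because the reward noise has conditional mean zero.

\section{Adaptive Compact Decision Sets with Lattice-Path Experts}\label{sec:main}

\noindent\emph{Algorithmic idea.}
Let $\mathcal Z$ be a finite set of experts. After seeing $\mathcal A_t$ and the
past observations, expert $z$ issues a forecast $v_t(z)\in\mathcal C_t$. The
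learner averages the forecasts with exponential weights. It then samples from a
distribution that balances predicted reward against exploration.

For a finitely supported distribution $p$ on a compact set $\mathcal A$, put
$\bar a_p:=\E_{a\sim p}[a]$ and $H_p:=\E_{a\sim p}[aa^\top]$. Given a forecast
$\widehat\theta$ and $\gamma>0$, the sampling rule chooses $p$ to maximize
\begin{equation}\label{eq:logdet}
  \gamma\ip{\bar a_p}{\widehat\theta}+\log\det H_p ,
\end{equation}
where the determinant is taken on the linear span of $\mathcal A$. (If
$\mathcal A=\{0\}$, there is nothing to choose and no regret.) The pairs
$(\bar a_p,H_p)$ form the convex hull of a compact set, which is compact. On it
the exponential of \eqref{eq:logdet} is continuous and not identically zero. So
a maximizer exists, and its $H_p$ is invertible on the span.

\begin{algorithm}[ht]
\caption{Log-determinant sampling with exponential weights}\label{alg:main}
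\KwIn{Experts $\mathcal Z$, initial weights $w_1(z)>0$, parameter $\gamma>0$}
\For{$t=1,\dots,T$}{
  Observe $\mathcal A_t$ and the forecasts $v_t(z)\in\mathcal C_t$\;
  Set $W_t=\sum_z w_t(z)$ and $\widehat\theta_t=W_t^{-1}\sum_z w_t(z)v_t(z)$\;
  Let $p_t$ maximize \eqref{eq:logdet} for $\mathcal A_t$ and $\widehat\theta_t$\;
  Play $a_t\sim p_t$ and observe $r_t$\;
  Set $w_{t+1}(z)=w_t(z)\exp(-\ell_t(v_t(z))/8)$ for every $z$\;
}
\end{algorithm}

Lemma~\ref{lem:sampling} bounds the regret of one round by the squared error of
the forecast.

\begin{lemma}\label{lem:sampling}
If $p$ maximizes \eqref{eq:logdet}, then for all $a\in\mathcal A$ and
$\theta\in\mathbb R^d$,
\[
  \ip{a-\bar a_p}{\theta}\le\frac{2d}{\gamma}
  +\frac\gamma2\|\theta-\widehat\theta\|_{H_p}^2 .
\]
\end{lemma}

\begin{proof}
Projecting $\theta$ and $\widehat\theta$ onto the span of $\mathcal A$ changes
neither side, so we work in that span. Let $k\le d$ be its dimension. Along
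$(1-\lambda)p+\lambda\delta_a$, the derivative of \eqref{eq:logdet} at
$\lambda=0$ equals
$\gamma\ip{a-\bar a_p}{\widehat\theta}+\|a\|_{H_p^{-1}}^2-k$, and it is at most
zero. This gives the first inequality below. With $h:=\theta-\widehat\theta$,
the other two follow from Cauchy--Schwarz and $xy\le x^2/\gamma+\gamma y^2/4$:
\begin{align*}
  \ip{a-\bar a_p}{\widehat\theta}&\le\frac k\gamma-\frac1\gamma\|a\|_{H_p^{-1}}^2,\\
  \ip{a}{h}&\le\frac1\gamma\|a\|_{H_p^{-1}}^2+\frac\gamma4\|h\|_{H_p}^2,\\
  -\ip{\bar a_p}{h}&\le\|h\|_{H_p}\le\frac1\gamma+\frac\gamma4\|h\|_{H_p}^2 .
\end{align*}
Add the three inequalities and use $k+1\le2d$.
\end{proof}

Define the \emph{cost} of expert $z$ by
\[
  F(z):=\sum_{t=1}^T\bigl(\ell_t(v_t(z))-\ell_t(\theta_t)\bigr)
  +8\log\frac{W_1}{w_1(z)} .
\]
By Lemma~\ref{lem:reduction}, it suffices to find one expert of low cost in
hindsight.

\begin{lemma}\label{lem:reduction}
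Under Assumption~\ref{ass:rewards}, Algorithm~\ref{alg:main} satisfies
\[
  \Reg_T\le\frac{2dT}{\gamma}+\frac\gamma2\,\E\min_{z\in\mathcal Z}F(z).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sampling} with $a=a_t^\star$ and $\theta=\theta_t$. Since
$\widehat\theta_t\in\mathcal C_t$, identity \eqref{eq:excess} then gives
\[
  \Reg_T\le\frac{2dT}{\gamma}
  +\frac\gamma2\,\E\sum_{t=1}^T\bigl(\ell_t(\widehat\theta_t)-\ell_t(\theta_t)\bigr).
\]
The function $x\mapsto e^{-x^2/8}$ is concave on $[-2,2]$, so Jensen's
inequality yields $W_{t+1}\le W_t\,e^{-\ell_t(\widehat\theta_t)/8}$. Hence, for
every $z$,
\[
  w_1(z)\,e^{-\sum_t\ell_t(v_t(z))/8}\le W_{T+1}
  \le W_1\,e^{-\sum_t\ell_t(\widehat\theta_t)/8}.
\]
Taking logarithms gives
$\sum_t(\ell_t(\widehat\theta_t)-\ell_t(\theta_t))\le F(z)$.
\end{proof}

\noindent\emph{Lattice-path experts.}
Fix $\varepsilon>0$ and let $m:=\lceil S/\varepsilon\rceil$. The experts are all
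sequences $z=(z_1,\dots,z_T)$ of points in $\{-m,\dots,m\}^d$. Let
$N(z):=\sum_{t<T}\|z_{t+1}-z_t\|_1$ be the number of unit steps of $z$, and set
\[
  w_1(z):=(2dT+1)^{-N(z)},
  \qquad
  v_t(z):=\begin{cases}
    \varepsilon z_t&\text{if }\varepsilon z_t\in\mathcal C_t,\\
    0&\text{otherwise.}
  \end{cases}
\]

\begin{lemma}\label{lem:rounding}
Let Assumptions~\ref{ass:rewards} and~\ref{ass:path} hold, and let
$T^{-1/2}\le\varepsilon\le d^{-1/2}$. On every realization of the interaction,
\[
  \min_{z\in\mathcal Z}F(z)\le\frac{T\varepsilon^2}{4}+8
  +8\Lambda\Bigl(d+\frac{\sqrt d\,P_T}{\varepsilon}\Bigr).
\]
\end{lemma}

\begin{proof}
A path is determined by its starting point and its $d(T-1)$ integer increments.
Since $\sum_{j\in\mathbb Z}(2dT+1)^{-|j|}=1+1/(dT)$, we get $W_1\le e\,(2m+1)^d$.
Both $2m+1\le3+2S\sqrt T$ and $2dT+1$ are at most $e^\Lambda$. Therefore
\begin{equation}\label{eq:prior}
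  \log\frac{W_1}{w_1(z)}\le1+\Lambda\bigl(d+N(z)\bigr).
\end{equation}

Now fix the realization. Draw $U$ uniformly from $[0,1)^d$ and round
coordinatewise, using the same $U$ in every round:
\[
  z_t:=\lfloor\theta_t/\varepsilon+U\rfloor .
\]
For real $x$, the variable $\lfloor x+U_i\rfloor$ takes values in
$\{\lfloor x\rfloor,\lceil x\rceil\}$, has mean $x$, and has variance at most
$1/4$. In particular, $z\in\mathcal Z$. The variable is also nondecreasing in
$x$, so $\E_U|\lfloor x+U_i\rfloor-\lfloor y+U_i\rfloor|=|x-y|$. It follows that
\begin{equation}\label{eq:steps}
  \E_U N(z)=\frac1\varepsilon\sum_{t<T}\|\theta_{t+1}-\theta_t\|_1
  \le\frac{\sqrt d\,P_T}{\varepsilon}.
\end{equation}
Next, $\|\varepsilon z_t-\theta_t\|_2\le\varepsilon\sqrt d\le1$, so
$v_t(z)=\varepsilon z_t$. The coordinates of $\varepsilon z_t-\theta_t$ are
independent and centered, with variances at most $\varepsilon^2/4$. As
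$\|a_t\|_2\le1$,
\begin{equation}\label{eq:variance}
  \E_U\,\ell_t(v_t(z))-\ell_t(\theta_t)
  =\E_U\ip{a_t}{\varepsilon z_t-\theta_t}^2\le\frac{\varepsilon^2}{4}.
\end{equation}
By \eqref{eq:prior}--\eqref{eq:variance}, the average $\E_UF(z)$ obeys the stated
bound, and hence so does the minimum.
\end{proof}

Theorem~\ref{thm:main} follows by choosing $\varepsilon$ and $\gamma$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:rewards} and~\ref{ass:path} hold, with compact, adaptive
non-anticipating decision sets. After normalization, run
Algorithm~\ref{alg:main} with the lattice-path experts and
\[
  \varepsilon=\sqrt{\frac dT}+\Bigl(\frac{\sqrt d\,LP_T}{T}\Bigr)^{1/3},
  \qquad
  \gamma=\frac{2}{5\varepsilon}\sqrt{\frac d\Lambda}.
\]
Then
\[
  \Reg_T\le10\sqrt\Lambda\,\bigl(d\sqrt T+L^{1/3}d^{2/3}T^{2/3}P_T^{1/3}\bigr).
\]
In particular, \eqref{eq:hu} holds.
\end{theorem}

\begin{proof}
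The claimed bound equals $10\sqrt{d\Lambda}\,T\varepsilon$. If
$\varepsilon>d^{-1/2}$, it exceeds $T$ and there is nothing to prove. Otherwise
Lemma~\ref{lem:rounding} applies. By the choice of $\varepsilon$, each of $1$,
$d$ and $\sqrt d\,P_T/\varepsilon$ is at most $T\varepsilon^2$. Thus
$\min_zF(z)\le25\Lambda T\varepsilon^2$, and Lemma~\ref{lem:reduction} gives
\[
  \Reg_T\le\frac{2dT}{\gamma}+\frac{25}{2}\gamma\Lambda T\varepsilon^2
  =10\sqrt{d\Lambda}\,T\varepsilon .\qedhere
\]
\end{proof}

\begin{remark}[Why no master is needed]
With blocks of fixed length, the approximation error varies from block to block,
and the right value of $\gamma$ varies with it. Rounding holds the error at one
known scale, so one $\gamma$ suffices. What remains unknown is when the rounded
path moves. This is a full-information problem, since the pair $(a_t,r_t)$
reveals the loss of every expert. Adaptive decision sets need no extra argument,
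because Lemma~\ref{lem:rounding} holds on every realization.
\end{remark}

\section{An Efficient Variant with Restart-Schedule Experts}\label{sec:efficient}

The proof of \eqref{eq:hu} is now complete. This section shows that the rate
\eqref{eq:hu} can also be reached without enumerating a lattice. The forecaster
is the familiar mixture of online Newton learners \citep{hazan2007} started at
different times \citep{herbster1998,hazan2009}.

Learner $s$ starts in round $s$ with $x_s=0$ and $M_s=S^{-2}I$. In each round
$t\ge s$ it forecasts $v_t^s$ and then updates its own state $(x_t,M_t)$:
\[
  v_t^s=\argmin_{v\in\mathcal C_t}\|v-x_t\|_{M_t},\quad
  M_{t+1}=M_t+a_ta_t^\top,\quad
  x_{t+1}=v_t^s-(\ip{a_t}{v_t^s}-r_t)M_{t+1}^{-1}a_t .
\]
Lemma~\ref{lem:newton} is the standard regret bound for this update.

\begin{lemma}\label{lem:newton}
If $\|u\|_2\le S$ and $u\in\mathcal C_t$ for all $s\le t\le s'$, then
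$\sum_{t=s}^{s'}(\ell_t(v_t^s)-\ell_t(u))\le9d\Lambda$.
\end{lemma}

\begin{proof}
Expanding $\|x_{t+1}-u\|_{M_{t+1}}^2$ gives the identity
\[
  \ell_t(v_t^s)-\ell_t(u)
  =\|v_t^s-u\|_{M_t}^2-\|x_{t+1}-u\|_{M_{t+1}}^2
  +\ell_t(v_t^s)\,\|a_t\|_{M_{t+1}^{-1}}^2 .
\]
Projection onto $\mathcal C_t$ ensures $\|v_t^s-u\|_{M_t}\le\|x_t-u\|_{M_t}$.
Also $\ell_t(v_t^s)\le4$, and
\[
  \|a_t\|_{M_{t+1}^{-1}}^2=1-\frac{\det M_t}{\det M_{t+1}}
  \le\log\frac{\det M_{t+1}}{\det M_t}.
\]
The sum therefore telescopes to at most
$\|u\|_{M_s}^2+4d\log(1+TS^2)\le1+8d\Lambda$.
\end{proof}

\noindent\emph{Restart-schedule experts.}
An expert is a set $z\subseteq[T]$ containing $1$, with weight
$w_1(z)=T^{-|z|}$. Hence $W_1\le(1+1/T)^T\le e$. In round $t$ the expert
forecasts $v_t^s$, where $s=\max(z\cap[t])$ is its latest restart. The experts
that share this $s$ have total weight $(1+1/T)^{T-t}\omega_t(s)$, where
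$\omega_1(1)=1/T$ and
\[
  \omega_{t+1}(s)=\omega_t(s)\,e^{-\ell_t(v_t^s)/8}\quad(s\le t),
  \qquad
  \omega_{t+1}(t+1)=\frac1T\sum_{s\le t}\omega_{t+1}(s).
\]
So $\widehat\theta_t$ is the $\omega_t$-weighted average of
$v_t^1,\dots,v_t^t$. Round $t$ requires $t$ rank-one updates, $t$ convex
projections, and one solution of the concave program \eqref{eq:logdet}.

\begin{theorem}\label{thm:efficient}
In the setting of Theorem~\ref{thm:main}, run Algorithm~\ref{alg:main} with the
restart-schedule experts and $\gamma=\frac2{5\varepsilon}\sqrt{d/\Lambda}$, where
now $\varepsilon=\sqrt{d/T}+(dLP_T/T)^{1/3}$. Then
\[
  \Reg_T\le16\sqrt\Lambda\,\bigl(d\sqrt T+L^{1/3}d^{5/6}T^{2/3}P_T^{1/3}\bigr).
\]
\end{theorem}

\begin{proof}
The claimed bound equals $16\sqrt{d\Lambda}\,T\varepsilon$, so we may assume
$\varepsilon\le1$. Let $z$ be the schedule that restarts whenever $\theta_t$ is
farther than $\varepsilon$ from the parameter at the previous restart. Then
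$|z|\le1+P_T/\varepsilon$, which gives $d|z|\le2T\varepsilon^2$.

On the segment beginning at $s\in z$ we have
$\|\theta_t-\theta_s\|_2\le\varepsilon\le1$. Thus Lemma~\ref{lem:newton} applies
with $u=\theta_s$, and \eqref{eq:excess} gives
$\E[\ell_t(\theta_s)-\ell_t(\theta_t)]\le\varepsilon^2$. Summing over segments,
\[
  \E F(z)\le9d\Lambda|z|+T\varepsilon^2+8(1+|z|\log T)
  \le25d\Lambda|z|+T\varepsilon^2\le51\Lambda T\varepsilon^2 .
\]
Lemma~\ref{lem:reduction} now yields
$\Reg_T\le(5+51/5)\sqrt{d\Lambda}\,T\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The dynamic-regret guarantee of \citet{hu2026} follows from a first-order
optimality condition, Jensen's inequality, and a randomized rounding of the
parameter path. The argument also brings the dimension dependence down to that
of the lower bound of \citet{cheung2022}.

Two limitations remain. Like the original theorem, both results use $P_T$ for
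tuning. In addition, the lattice policy is not computationally efficient, while
the efficient variant keeps the factor $d^{5/6}$. It would be useful to have an
efficient forecaster with the sharp rate of \citet{li2026} and an analysis as
short as that of Lemma~\ref{lem:rounding}.

\end{document}
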